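# THE CRITICAL OBSERVER BANDWIDTH FOR INTERNAL DISTURBANCES IN NABLA FRACTIONAL DISTRIBUTED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

This paper determines how much observer bandwidth the nabla fractional algorithm of Zeng, Wei, Zhou and Yue needs when the disturbance depends on the agents' states. Consider connected undirected graphs, smooth convex local costs of which at least one is strongly convex, constant external disturbances, and time-invariant internal disturbances with Lipschitz constant $\ell>0$, possibly with fading memory. The algorithm of order $\alpha$ solves all such problems if and only if its bandwidth satisfies $\omega\ge 2\ell$ for $0<\alpha\le 1/2$, and $\omega\ge 2\ell/\sin(\pi\alpha)$ for $1/2<\alpha<1$. For $\alpha=1$ no bandwidth suffices. In dimension at least two, none suffices for any order if time invariance is dropped. At or above the threshold, the external disturbances that are rejected exactly are characterized, and the sharp rate $k^{-\alpha}$ is obtained for constant external and memoryless internal disturbances. The agents' own orders in $(0,1]$ may be unknown and different, at the price of replacing $\ell$ by $\ell+2$.

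*Keywords:* distributed optimization, nabla fractional difference, extended state observer, internal disturbance, Dirichlet form

*Classification:* 93D09, 26A33, 93A16, 90C25

## 1. INTRODUCTION

Proportional-integral (PI) feedback is a standard way to steer a network of agents to the minimizer of a sum of local costs. [7] analyzed the PI protocol used below for integrator agents, and [15] treated nonlinear agents with external disturbances by an internal model. More recently, [9] obtained sub-optimal coordination under uncertain input nonlinearities. Gain conditions for uncertain agents typically involve the graph and the curvature of the costs, which a single agent does not know. Such dependence can be unavoidable: [13] proved that consensus protocols of order three or more with fixed gains become unstable as the algebraic connectivity tends to zero.

Active disturbance rejection control (ADRC) [5] estimates a total disturbance with an extended state observer (ESO) and cancels it. The total disturbance includes the unknown dynamics of the plant, called the internal disturbance. The ESO is usually tuned by one number, its bandwidth [3]. For a single uncertain plant, [19] gave a quantitative sufficient bandwidth, and [18] gave explicit gain regions for the related PID controller. [2] combined ADRC with continuous-time distributed optimization.

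Nabla fractional distributed optimization was developed in [6, 10, 17]. The closest work is [17], which added a fractional ESO (Frac-ESO) to the PI protocol. It obtained a bounded error for bounded disturbances and convergence for constant ones, with any positive bandwidth. Its disturbances are external signals whose boundedness is assumed in advance. Internal disturbances, a main reason for using an ESO, are not covered.

This paper asks which bandwidths let the algorithm of [17] reject every time-invariant $\ell$-Lipschitz internal disturbance, whatever the graph and the costs. Under the assumptions of Section 2.4, the answer is

$$
\omega c_\alpha\ge 2\ell,\qquad c_\alpha:=\begin{cases}1,&0<\alpha\le 1/2,\\ \sin(\pi\alpha),&1/2<\alpha\le 1.\end{cases}\tag{1}
$$

The condition is necessary and sufficient, and it does not involve the PI gain. Thus every fractional order admits a bandwidth that works for all networks and costs, while the integer order admits none. We know of no earlier exact bandwidth threshold for a distributed ADRC algorithm.

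The sufficiency proof measures signals by a fractional Dirichlet form. Lipschitz maps act on such forms with gain at most their Lipschitz constant, a principle due to Beurling and Deny [1]. We combine this with the Zames–Falb inequality for gradients [11, 16]; inequalities between two time instants for non-gradient maps also appear in [14]. To obtain pointwise estimates, we use localization in the manner of Sjöstrand [12] and a homotopy as in [8].

Section 2 fixes the notation and states the problem. Section 3 proves the threshold and its consequences. Section 4 contains two examples, and Section 5 concludes.

## 2. PRELIMINARY

### 2.1. Nabla fractional calculus

The initial instant is $0$. A sequence on $\mathbb Z$ is *causal* if it vanishes for $k\le0$. A power series $h=\sum_{j\ge0}h_jz^j$ acts by
$$(hY)(k)=\sum_{j\ge0}h_jY(k-j).$$
This is defined if $Y$ is causal, or if $Y$ is bounded and $h$ has absolutely summable coefficients. We write $|\cdot|$ for the Euclidean norm. The norm and inner product of square summable sequences on $\mathbb Z$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

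Let $s=1-z$ and $\sigma=s^\alpha$, and let $\theta$ be the causal sequence equal to $1$ for $k\ge1$. The Grünwald–Letnikov and Caputo differences [4] are

$$
{}^{\rm G}_0\nabla_k^\beta y=s^\beta y\quad(\beta>0),\qquad {}^{\rm C}_0\nabla_k^\beta y=s^\beta\big(y-y(0)\theta\big)\quad(0<\beta\le1).
$$

In such operator formulas, $y$ means the causal sequence with values $y(k)$, $k\ge1$. For $0<\beta\le1$, the binomial series gives

$$
s^\beta=\sum_{j\ge1}b_j^{(\beta)}(1-z^j),\qquad b^{(\beta)}_j\ge0,\qquad \sum_j b_j^{(\beta)}=1,\qquad b_j^{(\beta)}=O(j^{-1-\beta}).\tag{2}
$$

For $\alpha<1$ one has $(\sigma\theta)(k)\sim k^{-\alpha}/\Gamma(1-\alpha)$. On the closed unit disc, $|s|\le2$ and $\operatorname{Re}s\ge0$.

We use Wiener's lemma: if $h$ has absolutely summable coefficients and no zero in the closed unit disc, then $1/h$ has absolutely summable coefficients. Let $\mathcal K$ consist of the series with $\sum|h_j|<\infty$ and $jh_j\to0$, and put $\|h\|_{\mathcal K}=\sum|h_j|+\sup j|h_j|$.

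**Lemma 2.1.** The set $\mathcal K$ is an algebra. It contains $1/h$ whenever $h\in\mathcal K$ has no zero in the closed unit disc. Moreover, let $0<\alpha<1$ and

$$
\mu(k)=D+B(1+|k|)^{-\alpha},\qquad B,D\ge0.\tag{3}
$$

Then $\sum_j|h_j|\mu(k-j)\le C_\alpha\|h\|_{\mathcal K}\,\mu(k)$ for all $h\in\mathcal K$ and $k\in\mathbb Z$.

*Proof.* Convolution with an absolutely summable sequence preserves convergence to zero. The first two claims therefore follow from the product rule, the identity $(1/h)'=-h'/h^2$ and Wiener's lemma.

In the sum, the terms with $|k-j|\ge|k|/2$ satisfy $\mu(k-j)\le2\mu(k)$. The remaining terms have $k\ge1$ and $j>k/2$, so $|h_j|\le2\|h\|_{\mathcal K}/k$. Finally, $\sum_{|i|<k/2}\mu(i)\le C_\alpha k\mu(k)$. □

The next representation is classical.

**Lemma 2.2.** For $0<p\le1$ there are summable $a_j\ge0$ such that $|s|^p=\sum_{j\ge1}a_j|1-z^j|^2$ for $|z|=1$.

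*Proof.* For $z=e^{\mathrm i\varphi}$, formula (2) gives
$$|s|^p=2^{p/2}(1-\cos\varphi)^{p/2}=2^{p/2}\sum_{r\ge1}b_r^{(p/2)}(1-\cos^r\varphi).$$
Each $\cos^r\varphi$ is a convex combination of the functions $\cos j\varphi$, and $1-\cos j\varphi=|1-z^j|^2/2$. □

### 2.2. Convexity and smoothness

A differentiable function is called *smooth* if its gradient is globally Lipschitz. It is *$m$-strongly convex* if it remains convex after subtracting $m|x|^2/2$. We allow $m=0$. We also use the standard fact that a continuous strongly monotone map of a Euclidean space into itself is bijective.

### 2.3. Graph theory

Let $L=(L_{ij})$ be the Laplacian of a connected undirected graph on $N$ vertices. The same letter denotes $L\otimes I_n$. Its range is $\mathcal Z=\{y\in\mathbb R^{nN}:\sum_iy_i=0\}$. Let $\Pi$ be the orthogonal projection onto $\mathcal Z$ and $L^+$ the pseudoinverse of $L$. Then $L^+\succeq0$ and $L^+L=\Pi$.

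### 2.4. Problem description

The agents seek the minimizer $x^*\in\mathbb R^n$ of $\sum_if_i$. For $k\ge1$ they obey

$$
{}^{\rm C}_0\nabla_k^\alpha x_i(k)=u_i(k)+q_i(k),\qquad q_i(k)=g_i\big(x_i(k),x_i(k-1),\dots\big)+w_i(k).\tag{4}
$$

Here $g_i$ is the unknown internal disturbance and $w_i$ is the unknown external disturbance. The algorithm is that of [17, equation (22)]:

$$
\begin{cases}
u_i=-\rho\sum_jL_{ij}x_j-\rho v_i-\rho\nabla f_i(x_i)-\hat q_i,\\
{}^{\rm C}_0\nabla_k^\alpha v_i=\rho\sum_jL_{ij}x_j,\\
{}^{\rm C}_0\nabla_k^\alpha\hat x_i=\hat q_i+2\omega(x_i-\hat x_i)+u_i,\\
{}^{\rm C}_0\nabla_k^\alpha\hat q_i=\omega^2(x_i-\hat x_i).
\end{cases}\tag{5}
$$

The gains $\rho,\omega$ are positive. As usual for this protocol, $\sum_iv_i(0)=0$. The other initial values are arbitrary, and the prehistory $x_i(k)$, $k\le0$, is any bounded sequence. As in [17], each step is implicit, so solvability must also be proved.

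**Assumption 1.** The graph is undirected and connected.

**Assumption 2.** Each $f_i$ is smooth and $m_i$-strongly convex, where $m_i\ge0$ and some $m_i$ is positive.

**Assumption 3.** The map $g_i$ does not depend on $k$. For all bounded sequences $\xi,\xi'$ in $\mathbb R^n$,
$$
|g_i(\xi)-g_i(\xi')|\le\ell\sum_{j\ge0}p_{ij}|\xi_j-\xi_j'|,
$$
where $\ell>0$, $p_{ij}\ge0$, $\sum_jp_{ij}\le1$, and $jp_{ij}\to0$ as $j\to\infty$.

Every $\ell$-Lipschitz function of $x_i(k)$, or of $x_i(k-\tau)$, satisfies Assumption 3. It need not be bounded, monotone or a gradient.

For given $\alpha,\ell,n$, call $(\rho,\omega)$ *admissible* if (4)–(5) has a unique solution and $x_i(k)\to x^*$ for all $i$, whenever Assumptions 1–3 hold and the $w_i$ are constant. This is required for every $N$ and all initial data as above.

## 3. MAIN RESULTS

### 3.1. The error of the Frac-ESO

Variables without the index $i$ are stacked over the agents. In particular, $\nabla f(x)=\operatorname{col}(\nabla f_i(x_i))$, and $x^*$ also denotes its $N$-fold copy. Put

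$$
U=\frac{\sigma+2\omega}{(\sigma+\omega)^2}=\frac1{\sigma+\omega}+\frac{\omega}{(\sigma+\omega)^2},\qquad S=\sigma U.
$$

Since $\operatorname{Re}\sigma\ge0$, Lemma 2.1 gives $U,1/U,S\in\mathcal K$. Writing $S_0$ for the constant coefficient of $S$, we have

$$
|S|\le\frac2\omega|s|^\alpha\quad(|z|\le1),\qquad S_0=\frac{1+2\omega}{(1+\omega)^2}<\frac2\omega.\tag{6}
$$

**Lemma 3.1.** For $0<\alpha\le1$, eliminating the observer from (4)–(5) gives the equivalent system

$$
\sigma x+\rho Lx+\rho v+\rho\nabla f(x)=Sq+r,\qquad \sigma v-\rho Lx=\sigma\theta\,v(0),\tag{7}
$$

where $r=\sigma\theta\,x(0)-S\theta\,\hat q(0)-(1-S)\sigma\theta\,(x(0)-\hat x(0))$.

*Proof.* Let $\tilde x=x-\hat x$ and $\tilde q=q-\hat q$. The observer equations become
$$(\sigma+2\omega)\tilde x=\tilde q+\sigma\theta\,\tilde x(0),\qquad \sigma\big(q-\tilde q-\hat q(0)\theta\big)=\omega^2\tilde x.$$
Their unique causal solution has $\tilde q=S(q-\hat q(0)\theta)-(1-S)\sigma\theta\,\tilde x(0)$. Substitute this into (4). □

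Now let $\alpha<1$ and let Assumptions 1–3 hold. The matrix $R=L+\operatorname{diag}(m_iI_n)$ satisfies $R\succeq mI$ for some $m>0$. The function
$$
\phi(X)=\sum_i\Big[f_i(x^*+X_i)-f_i(x^*)-\nabla f_i(x^*)^\top X_i-\frac{m_i}2|X_i|^2\Big]
$$
is convex, with $0\le\phi(X)\le C|X|^2$ and $|\nabla\phi(X)|\le C|X|$. Define the causal sequences
$$X=x-x^*\theta,\qquad V=v+\nabla f(x^*)\theta-\rho^{-1}S\Pi w.$$
With $g_i^*=g_i(x^*,x^*,\dots)$, define for all $k\in\mathbb Z$

$$
\Phi(k)=\nabla\phi(X(k)),\qquad Q_i(k)=\frac{g_i\big(x^*+X_i(k),\,x^*+X_i(k-1),\dots\big)-g_i^*}{\ell}.\tag{8}
$$

Then $q=\ell Q+g^*\theta+w+e$. The causal term $e$ comes from the prehistory and satisfies $|e_i(k)|\le C\sum_{j\ge k}p_{ij}\to0$. System (7) becomes

$$
(\sigma+\rho R)X+\rho V+\rho\Phi-\ell SQ=d_1,\qquad \sigma V-\rho LX=d_2.\tag{9}
$$

Here $d_2(k)\in\mathcal Z$, because $v(0)+\nabla f(x^*)\in\mathcal Z$. Apart from $w$ and $e$, every forcing term is an element of $\mathcal K$ applied to $\sigma\theta$, times a constant vector. Lemma 2.1 therefore gives

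$$
d_1=U\sigma(I-\Pi)w+Se+O(k^{-\alpha}),\qquad d_2=-\rho^{-1}U\sigma^2\Pi w+O(k^{-\alpha}).\tag{10}
$$

### 3.2. Convergence at and above the threshold

Throughout this subsection, $0<\alpha<1$ and (1) holds. Put
$$\gamma=\min\{\alpha,1-\alpha\},\qquad \varepsilon=(\rho m)^2/3,\qquad M=\varepsilon+s^\gamma.$$
This choice gives $\alpha+\gamma\le1$ and $\cos\frac{(\alpha-\gamma)\pi}2=c_\alpha$. Take $a_j$ from Lemma 2.2 with $p=\alpha+\gamma$, and define the Dirichlet form

$$
\mathcal E(Y)=\sum_{j\ge1}a_j\|(1-z^j)Y\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}|s|^{\alpha+\gamma}|\widehat Y|^2\,\mathrm d\varphi,\tag{11}
$$

where $\widehat Y$ is the Fourier transform of $Y$.

**Lemma 3.2.** Let $X,V,\Phi,Q,d_1,d_2$ be any square summable sequences satisfying (9), with $V(k)\in\mathcal Z$. Relation (8) is not assumed. Then

$$
\begin{aligned}
\langle MX,d_1\rangle+\langle V,ML^+d_2\rangle\ge{}&\frac{\varepsilon\rho m}2\|X\|^2+\frac{\varepsilon\rho m}2\big(\|X\|^2-\|Q\|^2\big)\\
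&+\frac{c_\alpha}2\big(\mathcal E(X)-\mathcal E(Q)\big)+\rho\langle MX,\Phi\rangle .
\end{aligned}\tag{12}
$$

*Proof.* Substitute (9). The terms $\rho\langle MX,V\rangle$ and $-\rho\langle V,M\Pi X\rangle$ cancel, so the left side equals
$$
\langle MX,(\sigma+\rho R)X-\ell SQ\rangle+\rho\langle MX,\Phi\rangle+\langle V,M\sigma L^+V\rangle .
$$
We estimate by Parseval's identity. The last term is nonnegative, since $M\sigma=\varepsilon s^\alpha+s^{\alpha+\gamma}$ has nonnegative real part.

By (1) and (6), $\ell|S|\le c_\alpha|s|^\alpha$. Also $\operatorname{Re}(\overline{s^\gamma}s^\alpha)\ge c_\alpha|s|^{\alpha+\gamma}$. Hence
$$
\langle s^\gamma X,\sigma X-\ell SQ\rangle\ge c_\alpha\mathcal E(X)-\frac{c_\alpha}2\big(\mathcal E(X)+\mathcal E(Q)\big).
$$
Since $\gamma\le1/2$ and $|s|\le2$, we have $\operatorname{Re}s^\gamma\ge|s|^\gamma/\sqrt2\ge|s|^{2\alpha}/6$. Hence
$$
\langle s^\gamma X,\rho RX\rangle\ge\frac{\rho m}6\|\sigma X\|^2 .
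$$
Finally, $|\langle X,\ell SQ\rangle|\le\|\sigma X\|\|Q\|$, so Young's inequality gives
$$
\varepsilon\langle X,(\sigma+\rho R)X-\ell SQ\rangle\ge\varepsilon\rho m\|X\|^2-\frac{\varepsilon\rho m}2\|Q\|^2-\frac{\rho m}6\|\sigma X\|^2 .
$$
Adding the three estimates proves (12). □

The actual errors need not be square summable, so Lemma 3.2 will be applied to localized sequences.

**Lemma 3.3.** For every causal $d=(d_1,d_2)$ with $d_2(k)\in\mathcal Z$, system (8)–(9) has a unique causal solution, and $V(k)\in\mathcal Z$. There is a constant $C_0$ such that, for every weight (3),
$$
|d(k)|\le\mu(k)\ \text{ for all }k\quad\Longrightarrow\quad|X(k)|+|V(k)|\le C_0\mu(k)\ \text{ for all }k .
$$

*Proof.* We treat the whole family obtained by replacing $\phi,g_i$ in (8) by $t\phi,tg_i$, with $t\in[0,1]$. All constants will be independent of $t$.

*Step 1: solvability.* At time $k$, elimination of $V(k)$ leaves an equation that prescribes
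$$(I+\rho R+\rho^2L)X(k)+\rho\Phi(k)-\ell S_0Q(k)$$
in terms of the input and the past. The vector $Q(k)$ is $1$-Lipschitz in $X(k)$, and $\ell S_0\le1$. The displayed expression is thus continuous and strongly monotone in $X(k)$, which gives existence and uniqueness. Also $\sigma(I-\Pi)V=0$, so $V(k)\in\mathcal Z$.

*Step 2: localization.* Assume for now that the solution is bounded. We may take $D>0$, since the case $D=0$ follows by a limit. For $0<\eta\le1$, $K\in\mathbb Z$ and bounded $Y$, set
$$
\chi_K(k)=e^{-\eta|k-K|},\qquad Y^K=\frac{\chi_KY}{\mu(K)},\qquad [Y]=\sup_K\|Y^K\|<\infty .
$$
Below, $C$ is independent of $\eta$, and $o(1)$ tends to zero as $\eta\to0$. Both are uniform in $K,t,B,D$, the input and the solution.

For each fixed $h\in\mathcal K$,

$$
[hY]\le C[Y],\qquad \|(hY)^K-hY^K\|\le o(1)[Y].\tag{13}
$$

The first bound follows from $\|\chi_Kz^jY\|=\|\chi_{K-j}Y\|$ and Lemma 2.1. For the second, use
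$$|\chi_K(k)-\chi_K(k-j)|\le\min\{1,\eta j\}\big(\chi_K(k)+\chi_K(k-j)\big).$$
Lemma 2.1 then gives the bound $C\|h^\eta\|_{\mathcal K}[Y]$, where $h^\eta_j=\min\{1,\eta j\}|h_j|$. The definition of $\mathcal K$ implies $\|h^\eta\|_{\mathcal K}\to0$.

*Step 3: the estimate for bounded solutions.* Let $A=[X]+[V]$ and $p_i=\sum_jp_{ij}z^j\in\mathcal K$. Let $\Delta$ be one of the operators $1,\ 1-z,\ 1-z^2,\dots$. Assumption 3 gives the pointwise inequality

$$
|\Delta Q_i|\le p_i|\Delta X_i|.\tag{14}
$$

This is where time invariance is used: $Q_i(k)$ and $Q_i(k-j)$ are values of the same map. In particular, $[Q]+[\Phi]\le CA$.

Convolution with $p_i$ does not increase $\|\cdot\|$. So (13) and (14) give, for each fixed $\Delta$,
$$
\|\Delta Q_i^K\|\le\big\|(p_i|\Delta X_i|)^K\big\|+o(1)A\le\|(\Delta X_i)^K\|+o(1)A\le\|\Delta X_i^K\|+o(1)A .
$$
Squaring and summing over $i$ yields

$$
\|\Delta X^K\|^2-\|\Delta Q^K\|^2\ge-o(1)A^2.\tag{15}
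$$

We also claim that

$$
\langle\Delta X^K,\Phi^K\rangle\ge-o(1)A^2.\tag{16}
$$

For $\Delta=1$, this follows from $X^\top\nabla\phi(X)\ge0$. For $\Delta=1-z^j$, put $\psi(k)=\sqrt{t\phi(X(k))}$, so that $[\psi]\le CA$. Convexity gives
$$(X(k)-X(k-j))^\top\Phi(k)\ge\psi(k)^2-\psi(k-j)^2.$$
Thus $\langle(\Delta X)^K,\Phi^K\rangle\ge\|\psi^K\|^2-\|(z^j\psi)^K\|^2$. Now (16) follows from (13) and $\|z^j\psi^K\|=\|\psi^K\|$.

The left sides of (15) and (16) are at least $-CA^2$, uniformly in $\Delta$. Sum them with the weights $a_j$ and $b_j^{(\gamma)}$, respectively. By (2), (11) and dominated convergence,
$$
\mathcal E(X^K)-\mathcal E(Q^K)\ge-o(1)A^2,\qquad\langle MX^K,\Phi^K\rangle\ge-o(1)A^2 .
$$
By (13), the sequences $X^K,V^K,\Phi^K,Q^K$ satisfy (9) with right sides of norm at most $[d]+o(1)A$. Apply Lemma 3.2 and take the supremum over $K$:
$$[X]^2\le CA[d]+o(1)A^2.$$
The first equation in (9) gives $[V]\le C([X]+[d])$. Therefore
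$$A^2\le CA[d]+C[d]^2+o(1)A^2.$$
Fix $\eta$ small enough to obtain $A\le C[d]$. Since $\mu(k)/\mu(K)\le(1+|k-K|)^\alpha$, the hypothesis $|d|\le\mu$ bounds $[d]$ by a constant depending only on $\eta$ and $\alpha$. As $|X(K)|+|V(K)|\le A\mu(K)$, the claimed estimate holds for bounded solutions.

*Step 4: bounded inputs give bounded solutions.* For $t=0$, system (9) is linear on $\mathbb R^{nN}\times\mathcal Z$. If a complex vector $(\xi,\zeta)$ lies in the kernel of its symbol at a point of the closed unit disc, then
$$
\operatorname{Re}\sigma\,\big(|\xi|^2+\zeta^{\mathsf H}L^+\zeta\big)+\rho\,\xi^{\mathsf H}R\xi=0 .
$$
Hence $\xi=0$, and then $\zeta=0$. Wiener's lemma, applied to the determinant, proves the assertion for $t=0$.

Suppose it holds for $t_0$. Apply Step 3 with $B=0$ to inputs cut off after time $K$. By causality, every solution for $t_0$ satisfies $\max_{k\le K}|X|\le C_0\max_{k\le K}|d|$. A solution for another value $t$ is a solution for $t_0$ with a modified $d_1$. Up to time $K$, the modification is at most $C_1|t-t_0|\max_{k\le K}|X|$, with $C_1$ fixed. If $|t-t_0|\le1/(2C_0C_1)$, it follows that
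$$\max_{k\le K}|X|\le2C_0\sup_k|d|\quad\text{for all }K.$$
Then $V$ is bounded by (9). Finitely many such steps reach $t=1$. □

**Theorem 3.4.** Let $0<\alpha<1$, $\rho>0$ and $\omega\ge2\ell/c_\alpha$, and let Assumptions 1–3 hold. For every external disturbance $w$, system (4)–(5) has a unique solution. Put
$$
W(k)=\Big|\sum_i{}^{\rm G}_0\nabla_k^\alpha w_i(k)\Big|+\big|{}^{\rm G}_0\nabla_k^{2\alpha}w(k)\big| .
$$

(i) $\limsup|x(k)-x^*|\le C\limsup W(k)$, where $C$ does not depend on $w$ or the initial data.

(ii) $x(k)\to x^*$ if and only if $W(k)\to0$.

(iii) If $w$ is constant and $\sum_{j\ge k}p_{ij}=O(k^{-\alpha})$ for all $i$, then $|x(k)-x^*|=O(k^{-\alpha})$. This error is not $o(k^{-\alpha})$ unless $v(0)=-\nabla f(x^*)$.

*Proof.* Existence and uniqueness follow from Lemmas 3.1 and 3.3.

(i) By (10), $\limsup|d|\le C\limsup W$. If $D>\limsup|d|$, then $|d|\le\mu$ for a sufficiently large $B$. Lemma 3.3 gives $\limsup|X|\le C_0D$.

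(ii) Sufficiency follows from (i). Conversely, if $X\to0$, then $\Phi,Q\to0$, and so $\rho V-d_1\to0$. Since $V(k)\in\mathcal Z$ and $\Pi d_1\to0$, both $V$ and $d_1$ tend to zero. Then $d_2\to0$ by (9). Applying $1/U$ to (10) gives $\sigma(I-\Pi)w\to0$ and $\sigma^2\Pi w\to0$. Hence $W\to0$.

(iii) Here $d=O(k^{-\alpha})$, so Lemma 3.3 with $D=0$ gives the rate. It also gives $v(k)\to-\nabla f(x^*)$. On the other hand,
$$v-v(0)\theta=\rho\sigma^{-1}LX.$$
The coefficients of $\sigma^{-1}$ are positive and tend to zero, and $\sigma^{-1}(\sigma\theta)=\theta$. Thus $\sigma^{-1}$ maps causal $o(k^{-\alpha})$ sequences to sequences tending to zero. If $X=o(k^{-\alpha})$, then $v(k)\to v(0)$, and so $v(0)=-\nabla f(x^*)$. □

An error in the model order is itself an internal disturbance with memory.

**Corollary 3.5.** Suppose that the agents actually obey
$${}^{\rm C}_0\nabla_k^{\beta_i}x_i(k)=u_i(k)+g_i(x_i(k))+w_i,$$
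with unknown orders $\beta_i\in(0,1]$, $\ell$-Lipschitz maps $g_i$ and constant $w_i$. Under Assumptions 1 and 2, algorithm (5) with any $\alpha\in(0,1)$, $\rho>0$ and $\omega\ge2(\ell+2)/c_\alpha$ gives $|x(k)-x^*|=O(k^{-\alpha})$.

*Proof.* Use the prehistory $x_i(k)=x_i(0)$ for $k\le0$. Then the agent has the form (4), with the additional internal disturbance given by convolution of its full history with $h_i=s^\alpha-s^{\beta_i}$. By (2), $h_i\in\mathcal K$, its coefficients sum to zero, and their absolute values sum to at most $2$. So Assumption 3 holds with $\ell+2$.

The prehistory term is $e_i=-h_i\theta\,(x_i(0)-x^*)$. Hence $Se_i=-h_iU\sigma\theta\,(x_i(0)-x^*)=O(k^{-\alpha})$. Apply (10) and Lemma 3.3. □

### 3.3. Sharpness of the threshold

**Theorem 3.6.** Let $0<\alpha\le1$, $\rho,\omega>0$ and $\omega c_\alpha<2\ell$. There is $\lambda_0>0$ with the following property. On every connected graph with a Laplacian eigenvalue $\lambda\in(0,\lambda_0)$, there are quadratic costs with Hessian $\lambda I_n$ and a linear internal disturbance satisfying Assumption 3 such that the unique solution with $w=0$ and zero initial data has
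$$\limsup_{k\to\infty}|x(k)|^{1/k}>1.$$
The internal disturbance is the same for all agents. It is memoryless if $n\ge2$ and a pure delay if $n=1$.

*Proof.* The infimum of $|1+t^{-2}|$ over the sector $t\ne0$, $|\arg t|<\pi\alpha/2$ equals $c_\alpha$. By the hypothesis and (6), there is $t_0$ in this sector such that
$$
\kappa=\frac\omega2\big(1+t_0^{-2}\big)\quad\text{satisfies}\quad0<|\kappa|<\ell,\qquad|\kappa|S_0<1 .
$$

First let $n=2$ and identify $\mathbb R^2$ with $\mathbb C$. Larger $n$ is handled by adding coordinates that stay at zero. Choose a real $y\ne0$ with $Ly=\lambda y$, and take
$$f_i(x)=\frac\lambda2|x|^2-y_i\operatorname{Re}x,\qquad q_i(k)=\kappa x_i(k).$$
Since $|\kappa|S_0<1$, every step is uniquely solvable. By (7), the generating function of the solution is

$$
\sum_{k\ge1}x(k)z^k=\frac{\rho\sigma}{P-\kappa\sigma S}\,\frac z{1-z}\,y,\qquad P=\sigma^2+2\rho\lambda\sigma+\rho^2\lambda.\tag{17}
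$$

Substitute $\sigma=\rho\sqrt\lambda\,t$. As $\lambda\to0$,
$$
\frac{P-\kappa\sigma S}{\rho^2\lambda}=t^2+2\sqrt\lambda\,t+1-\kappa t^2U\longrightarrow1-\frac{t^2}{t_0^2}
$$
uniformly near $t_0$. Hurwitz's theorem gives zeros $t_\lambda\to t_0$. The numbers $s_\lambda=(\rho\sqrt\lambda\,t_\lambda)^{1/\alpha}$ tend to zero, and their arguments converge to a point of $(-\pi/2,\pi/2)$. Thus $z_\lambda=1-s_\lambda$ satisfies $0<|z_\lambda|<1$ for small $\lambda$. It is a pole of (17), so the radius of convergence is less than one.

Now let $n=1$ and use the same costs on $\mathbb R$. The polynomial $P$ has no zero with $\operatorname{Re}\sigma\ge0$. So $H=\sigma S/P$, as a function of $z$, is holomorphic in the unit disc and continuous on its closure. It satisfies $H(z_\lambda)=1/\kappa$ and $H(1)=0$. By the maximum principle and continuity, $|\kappa H(z_0)|>1$ at some root of unity $z_0$.

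Take $q_i(k)=|\kappa|x_i(k-\tau)$, where $\tau\ge1$ and $z_0^\tau=1$. The denominator $P-\kappa\sigma S$ in (17) is replaced by $P(1-|\kappa|z^\tau H)$. Put $z=z_0e^{-u/\tau}$ with $\operatorname{Re}u>0$. As $\tau\to\infty$, the second factor converges locally uniformly to $1-|\kappa|H(z_0)e^{-u}$, which has a zero with $\operatorname{Re}u>0$. Hurwitz's theorem again gives a pole inside the unit disc. □

The question of the paper can now be answered.

**Theorem 3.7.** Let $0<\alpha\le1$, $\ell>0$ and $n\ge1$. Positive gains $(\rho,\omega)$ are admissible if and only if $\omega c_\alpha\ge2\ell$. In particular, no gains are admissible for $\alpha=1$.

*Proof.* The inequality forces $\alpha<1$, and constant disturbances have $W\to0$. So sufficiency follows from Theorem 3.4. Necessity follows from Theorem 3.6, since the path on $N$ vertices has the eigenvalue $2-2\cos(\pi/N)\to0$. □

The last theorem shows that time invariance cannot be removed from Assumption 3.

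**Theorem 3.8.** Let $n\ge2$, $0<\alpha\le1$ and $\rho,\omega,\ell>0$. On every connected graph there are smooth strongly convex costs, matrices $G(k)$ of norm at most $\ell$, and initial data such that, with $q_i(k)=G(k)x_i(k)$, the unique solution satisfies $|x_i(k)-x^*|\ge1$ for all $i$ and $k\ge1$.

*Proof.* It suffices to take $n=2$. For $0<\delta<1$, give every agent the cost
$$
f_i(\xi)=\frac{\delta^2}2|\xi|^2+\frac12(\xi_2-\delta\xi_1)_+^2+\frac12(-\xi_2-\delta\xi_1)_+^2 .
$$
Then $x^*=0$ and $\nabla f_i(1,\pm2\delta)=(0,\pm\delta(1+2\delta^2))$. Let $y(k)=(-1)^k\theta(k)$ and
$$
b=\delta\,U^{-1}\big[2y+\rho(1+2\delta^2)\sigma^{-1}y\big].
$$
The coefficients of $\sigma^{-1}$ are positive and nonincreasing, starting at $1$. So $|\sigma^{-1}y|\le1$ by the alternating series estimate. Since $1/U\in\mathcal K$, we get $\sup|b|\le C\delta$. Choose $\delta$ so that $\sup|b|<\min\{\ell,1/S_0\}$, and set $G(k)\xi=(0,b(k)\xi_1)$.

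Take $x_i(0)=\hat x_i(0)=(1,0)$ and $v(0)=\hat q(0)=0$. Substitution shows that $x_i(k)=(1,2\delta(-1)^k)$ and $v=0$ solve (7). The solution is unique by Step 1 of Lemma 3.3. □

**Remark 3.9.** The disturbance in Theorem 3.8 is $\ell$-Lipschitz at each instant. Therefore a Lyapunov or small-gain argument that uses only this instantaneous bound cannot prove Theorem 3.4. The comparison of different instants in (14) supplies the missing information.

**Remark 3.10.** If $g_i=0$, then $\ell$ can be arbitrarily small and Theorem 3.4 applies to every $\omega>0$. In this setting, that of [17], parts (ii) and (iii) add the exact class of rejected disturbances and the sharp rate. The transient bound in [17, Theorem 3.4] is of order $k^{-\alpha/2}$.

**Remark 3.11.** The threshold is uniform over graphs and costs, but the constants in the error bounds may depend on both. Its necessity is a worst-case statement, proved with weak connectivity and flat costs, so a particular problem may need less bandwidth. The negative result for $\alpha=1$ concerns algorithm (5) and does not exclude other integer order designs.

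## 4. EXAMPLE STUDY

Both examples are evaluated from the theorems; no simulation is used.

**Example 4.1.** For $\ell=1$, Theorem 3.7 gives the following smallest admissible bandwidths, rounded to two decimals. The orders $0.8$ and $0.9$ are those simulated in [17].

| $\alpha$ | $\le0.5$ | $0.8$ | $0.9$ | $0.99$ | $1$ |
|---|---|---|---|---|---|
| smallest $\omega$ | $2$ | $3.40$ | $6.47$ | $63.67$ | none |

The exponent in the rate $k^{-\alpha}$ can be raised to $1/2$ at no cost in bandwidth. Near $\alpha=1$, the required bandwidth grows like $2\ell/(\pi(1-\alpha))$. By Corollary 3.5, the choice $\alpha=1/2$, $\omega=6$ also handles memoryless $1$-Lipschitz agents of any unknown orders in $(0,1]$, including ordinary first order agents.

**Example 4.2.** Under the hypotheses of Theorem 3.4, let $p>0$ and
$$
w_i(k)=\frac{\Gamma(k+p)}{\Gamma(k)\Gamma(1+p)}\,y_i=(s^{-p}\theta)(k)\,y_i,
$$
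where the vectors $y_i$ are not all zero. This disturbance grows like $k^p$. The sequence $s^{\beta-p}\theta$ tends to zero exactly when $p<\beta$. If $\sum_iy_i\ne0$, the agents therefore converge to $x^*$ exactly when $p<\alpha$. If $\sum_iy_i=0$, they do so exactly when $p<2\alpha$. In particular, ramps with zero network sum are rejected exactly when $\alpha>1/2$.

## 5. CONCLUSIONS

Under Assumptions 1–3 and for $0<\alpha<1$, the smallest Frac-ESO bandwidth that rejects all internal disturbances on all graphs and for all costs is $2\ell/c_\alpha$. This bandwidth itself suffices, and every smaller one allows exponential divergence. No finite threshold exists for $\alpha=1$, or for time-varying internal disturbances in dimension at least two. The following questions remain open.

(i) What is the exact threshold on one prescribed graph?

(ii) What is the smallest additional bandwidth needed for unknown orders?

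(iii) How does the threshold change when the implicit step is replaced by an explicit one?
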